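# Scale-free Unconstrained Online Learning for Every Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Mayo, Hadiji and van Erven (2022) asked how much regret it costs, for a given loss and function class, to adapt to the norm of the comparator with a scale-free algorithm. They showed that the cost is negligible for several mixable losses. We treat arbitrary convex losses and normed function classes.

Our main result describes the whole set of achievable adaptive rates. For real-valued predictions, an achievable rate must dominate the non-adaptive minimax regret, and it must be achievable against every *two constant predictions*. We prove that, for rates exceeding the one-round range of the loss, these two conditions are also sufficient up to a doubly logarithmic factor. We show that this factor cannot be improved.

We also give an explicit price of adaptation. It is additive, does not depend on the function class, and is determined by the cumulant generating function of the excess loss. It recovers the known prices for mixable and Lipschitz losses, exhibits a continuum of prices between them, and comes with a matching lower bound for regression losses $\varphi(y-a)$. Our concern is achievable regret rather than running time.

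## 1 Introduction

A learner that competes with a normed class of predictors usually needs two numbers in advance: a bound on the norm of the comparator $\theta$ and a bound on the size of the data. In online convex optimisation it cannot dispense with both for free (Cutkosky and Boahen, 2017; Cutkosky, 2019; Mhammedi and Koolen, 2020). Online supervised learning is more forgiving, because the loss is known and the feature $x_t$ arrives before the prediction is due. One can therefore hope for regret that depends only on the unit-free quantity $B=\|\theta\|\max_t\|x_t\|$. Kreisler et al. (2026) exploit related structure in stochastic optimisation.

Two families of losses are well understood. For Lipschitz losses, adaptation costs about $B\sqrt{T\ln(BT)}$ (McMahan and Streeter, 2012; Foster et al., 2017), and scale-free algorithms attain this (Kempka et al., 2019; Mhammedi and Koolen, 2020). For the logarithmic, logistic and square losses, Mayo et al. (2022) use mixability to make the cost negligible. They also raise the general problem:

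> *For an arbitrary loss and function class, which regret bounds in terms of $B$ can a scale-free learner achieve?*

Neither existing tool settles it. The Lipschitz reduction pays $B\sqrt T$ however curved the loss is, while the mixability constant may vanish or decay with $B$. Foster et al. (2015) give general sufficient conditions for adaptive rates, but these involve sequential complexities of the entire class. We obtain three results.

1. **Two comparators decide the rate (Theorem 8).** Suppose a rate $\beta(B)$ dominates both the non-adaptive minimax regret and the one-round range of the loss. Suppose also that it is achievable against each pair of constants. Then a scale-free learner achieves $O(\beta(2B))$ for the whole class, up to a $\ln\ln$ factor. For real-valued predictions, the minimax condition and the pair condition are necessary.
2. **The $\ln\ln$ factor is unavoidable (Theorem 11),** even in one dimension with constant features.
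3. **An explicit price (Theorems 3 and 5).** For every convex loss, adaptation costs at most an additive term $\Pi_T$ that depends on the loss alone. Table 1 gives examples. For regression losses this term is also a lower bound, in the sense made precise in Section 2.4.

| Loss | Cumulant $\kappa_B(\eta)$ | Price $\Pi_T(B,\varepsilon)$ |
|---|---|---|
| Logistic | $0$ for $\eta\le1$ | $\le\ln(1+1/\varepsilon)$ |
| Square, $\lvert y\rvert\le Y$ | $0$ for $\eta\le Y^{-2}$ | $\le Y^2\ln(1+Y^2/\varepsilon)$ |
| $\eta_B$-exp-concave at radius $B$ (e.g. exponential) | $0$ for $\eta\le\eta_B$ | $\le\eta_B^{-1}\ln(1+1/(\eta_B\varepsilon))$ |
| $-ya+\lvert a\rvert^q$, $y=\pm1$, $q>2$ | $O(\eta^{1/\gamma})$, $\gamma=\frac{q-2}{2q-2}$ | $\Theta(T^\gamma(\ln T)^{1-\gamma})$ for fixed $B,\varepsilon$ |
| $G$-Lipschitz | $\le2\eta^2G^2B^2$ | $\le3GB\sqrt{T\ln(e+GB\sqrt T/\varepsilon)}$ |

*Table 1: The price of competing with radius $B$ while keeping regret $\varepsilon$ against $\theta=0$. The entries are verified in Appendix B.4.*

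**Approach.** Every convex loss satisfies the mixability inequality of Vovk (1998), provided one of two experts is discounted. The discount needed is the slack in the central condition of van Erven et al. (2015), who relate that condition to mixability. We combine algorithms by stacking lopsided two-expert procedures, an idea found in Kapralov and Panigrahy (2011). For linear losses, such trade-offs were studied by Even-Dar et al. (2008) and Koolen (2013).

In the other direction, a first-passage argument in the style of Hoffmann-Jørgensen (1974) turns any regret guarantee against two constants into an exponential moment bound. For Theorem 8, we use these bounds to bet on each radius at a learning rate proportional to the logarithm of how far the bet has left to grow. This is the source of the double logarithm.

**Types of Scale-freeness.** A learner is *scale-free* if multiplying all features by a positive constant leaves its predictions unchanged. For regression losses we also adapt to the scale of the labels (Theorem 7).

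**Outline.** Section 2 develops the explicit price, and Section 3 describes the achievable rates. Proofs are in the appendices.

**Setting and Preliminaries.** In round $t$ the learner sees $x_t$, predicts $a_t\in\mathbb R^p$, and then sees $y_t\in\mathcal Y$. The loss $\ell(a,y)$ is real-valued and convex in $a$. Write $|\cdot|$ for a norm on $\mathbb R^p$ and $A_B$ for its closed ball of radius $B$.

Features lie in a cone of a normed space. Comparators form a normed space of linear maps into $\mathbb R^p$, with $|\theta x|\le\|\theta\|\|x\|$. We assume there is a feature $x_0$ of norm one such that each $a$ equals $\theta x_0$ for some $\theta$ with $\|\theta\|=|a|$. This covers linear models and, taking $x$ to be an evaluation functional, kernel and other non-parametric models. The regret is

$$R_t(\theta)=\sum_{s\le t}\big(\ell(a_s,y_s)-\ell(\theta x_s,y_s)\big).$$

The horizon $T$ is known. Every regret guarantee, assumed or proved, applies to all sequences of length at most $T$. Let $X_t=\max_{s\le t}\|x_s\|$, and let $t^*$ be the first round with $x_t\ne0$.

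We assume that the one-round range

$$D(B)=\sup\{\ell(a,y)-\ell(b,y):a,b\in A_B,\ y\in\mathcal Y\}$$

is finite, and that $\sup_y(\ell(a,y)-\ell(0,y))\to\infty$ as $|a|\to\infty$. The latter is used only to pass from finitely many radii to all radii.

The *non-adaptive rate* $V_T(B)$ is the least $v\ge0$ with the following property. For each $r\le B$, some learner with predictions in $A_r$ has regret at most $v$ against all $\|\theta\|\le r$ whenever the features have norm at most one. The least $v$ exists by compactness, and we call these learners *base learners*. For $p=1$ the restriction to $A_r$ costs nothing (Lemma 12), so $V_T(B)$ is the ordinary minimax regret.

## 2 An Explicit Price of Adaptation

Define

$$\kappa_B(\eta)=\sup\ \ln\mathbb E_{y\sim P}\,e^{\eta(\ell(a,y)-\ell(b,y))}.$$

The supremum is over $r\le B$, finitely supported $P$, minimisers $a$ of $\mathbb E_P\,\ell(\cdot,y)$ on $A_r$, and $b\in A_r$. Thus $0\le\kappa_B(\eta)\le\eta D(B)$. The price is

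$$\Pi_T(B,\varepsilon)=\inf_{\eta>0}\frac1\eta\Big[\ln\Big(1+\frac1{\eta\varepsilon}\Big)+T\kappa_B(\eta)\Big].\tag{1}$$

It is non-decreasing in $B$ and non-increasing in $\varepsilon$.

### 2.1 An Aggregation Procedure without Mixability

**Lemma 1 (Discounted Mixability).** *For all $a,b\in A_B$, $\eta>0$ and $w\in[0,1]$, there is $c\in A_B$ with*

$$e^{-\eta\ell(c,y)}\ge(1-w)\,e^{-\eta\ell(a,y)}+w\,e^{-\kappa_B(\eta)}e^{-\eta\ell(b,y)}\qquad\text{for all }y.$$

The lack of mixability is charged entirely to $b$. We can therefore add a new expert to an existing learner at almost no risk to that learner.

**Lemma 2.** *For every $B$ and $\varepsilon>0$ there is a procedure, called a link, that receives $a_t,b_t\in A_B$ and outputs $c_t\in A_B$. Its regret is at most $\varepsilon$ against $(a_t)$ and at most $\Pi_T(B,\varepsilon)+\varepsilon$ against $(b_t)$.*

A *chain* is a finite list of links $e$ with radii $B_e$ and budgets $\varepsilon_e$, sorted by increasing radius. Each link is awake during one interval of rounds. While awake, it combines the output of the previous link, in the role of $a_t$, with its own expert $b_t^e$. While asleep, it passes its input on. The input of the first link is $0$.

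By telescoping, the final output $c_t$ has regret at most $\sum_e\varepsilon_e$ against $0$. If link $e$ wakes in round $s$ and is still awake in round $t$, then

$$\sum_{u\le t}\ell(c_u,y_u)\le\sum_{u<s}\ell(0,y_u)+\sum_{u=s}^t\ell(b^e_u,y_u)+\Pi_T(B_e,\varepsilon_e)+\sum_{e'}\varepsilon_{e'}.\tag{2}$$

To see this, apply Lemma 2 to the earlier links on $[1,s-1]$, to link $e$ on $[s,t]$, and to the later links on $[1,t]$.

### 2.2 The Adaptive Rate

Fix $\varepsilon>0$ and choose $B_0>0$ with $TD(B_0)\le\varepsilon$. By convexity, $B_0=\min\{1/2,\ \varepsilon/(4TD(1))\}$ works.

**Theorem 3 (Scale-Free, Adaptive).** *There is a scale-free learner with $R_T(0)\le\varepsilon$ such that, for every $\theta$ and $B=\|\theta\|X_T$,*

$$R_T(\theta)\le V_T(4B)+\Pi_T(4B,\varepsilon/M)+2\varepsilon,$$

*where $M=4N^2\log_2^3(4\vee4B/B_0)$ and $N=\min\{T,\ 1+\log_2(X_T/X_{t^*})\}$.*

The factor $M$ enters (1) only through its logarithm. For mixable losses this gives a doubly logarithmic overhead, as in Mayo et al. (2022). The cap $N\le T$ bounds the influence of the range ratio, as the restarts of Mhammedi and Koolen (2020) do. The third row of Table 1 adapts to the curvature at the comparator's own radius, which is the type of guarantee asked for by Foster et al. (2017, Section 3).

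### 2.3 Lower Bound

The next lemma drives both the lower bound and the algorithm of Section 3.

**Lemma 4 (Regret Forces Exponential Moments).** *Let $\alpha\ge0$, $\rho>0$ and $a,b\in A\subseteq\mathbb R^p$. Suppose a learner with predictions in $A$ has regret at most $\alpha$ against the constant $a$ and at most $\rho$ against the constant $b$. Suppose also that $d(y):=\ell(a,y)-\ell(b,y)\le\rho$ for all $y$.*

*For finitely supported $P$, let $g=\mathbb E_P\,\ell(a,y)-\inf_{c\in A}\mathbb E_P\,\ell(c,y)$. If $\lambda\ge1$ and an integer $1\le n\le T$ satisfy $\alpha+ng\le4\rho\,2^{-\lambda}$, then*

$$\mathbb E_P\,e^{\eta d}\le4^{\lambda/n}=e^{20\rho\eta/n}\qquad\text{for }\eta=\frac{\lambda\ln2}{10\rho}.$$

Define $\kappa^\circ_B$ like $\kappa_B$, but with $a=0$ and only those $P$ for which $0$ is a global minimiser. Set $\kappa_B^\circ=0$ if there are none. Let $\Pi_T^\circ$ be the corresponding price (1), and let $D^\circ(B)=\sup_{b\in A_B,\,y}(\ell(0,y)-\ell(b,y))$.

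**Theorem 5 (Lower Bound).** *Suppose a learner guarantees regret at most $\varepsilon$ against $0$ and at most $\rho$ against all $\|\theta\|\le B$, on sequences with $x_t=x_0$. Then*

$$\max\{\rho,\varepsilon,D^\circ(B)\}\ge\Pi^\circ_T(B,\varepsilon)/40.$$

In the fourth row of Table 1, $\Pi_T^\circ$ and $\Pi_T$ have the same order. Hence each rate $T^\gamma(\ln T)^{1-\gamma}$ with $0<\gamma<1/2$ is forced by some loss.

### 2.4 Regression Losses

Let $p=1$ and $\ell(a,y)=\varphi(y-a)$, where $\varphi$ is convex, $\varphi(0)=0$, and $\varphi>0$ elsewhere. A superscript $Y$ refers to the label set $[-Y,Y]$.

**Proposition 6.** *For every such loss, $\Pi_T^Y(4B,\varepsilon)\le8\,\Pi_T^{\circ,2Y}(B,\varepsilon/8)$. Moreover, for any loss and any $M\ge1$, if $\Pi^\circ=\Pi_T^\circ(B,\varepsilon)>0$, then*

$$\Pi^\circ_T(B,\varepsilon/M)\le\Pi^\circ\Big(1+\frac{2\ln M}{\ln(1+\Pi^\circ/\varepsilon)}\Big).$$

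So both main terms of Theorem 3 are necessary, up to constant factors in their values and in $B$ and $Y$. This holds whenever $\Pi^\circ>40(\varepsilon\vee D^\circ)$ and $\ln M=O(\ln(\Pi^\circ/\varepsilon))$.

The label range need not be known either. We clip to the observed range, following Gerchinovitz (2011) and Mayo et al. (2022). Let $\Delta(Y)=\varphi(Y)\vee\varphi(-Y)$.

**Theorem 7 (Unknown Feature and Label Scales).** *For $\mathcal Y=\mathbb R$ there is a scale-free learner such that, with $Y=\max_t|y_t|>0$ and $B=\|\theta\|X_T$,*

$$R_T(\theta)\le V_T^{4Y}(4B)+\Pi_T^{4Y}\big(4B,\Delta(Y)/M\big)+3\Delta(4Y),$$

*where $M=T^2\log_2^5\big(8T^2(1+B/Y)\big)$. If $\varphi$ is positively homogeneous of some degree, the predictions scale linearly with the labels.*

## 3 All Achievable Adaptive Rates

For a general loss, $\Pi_T$ may exceed $\Pi_T^\circ$, because the hardest label distributions may have their minimisers far from the origin. Lowering the regret at one radius can then raise it at another. We therefore ask which functions of $B$ are achievable.

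Let $\bar B\in(0,\infty]$, and let $\beta$ be a positive, continuous, non-decreasing function on the finite radii in $[0,\bar B]$. Consider two conditions.

* **(V)** $\beta(B)\ge V_T(B)$ for all $B\le\bar B$.
* **(P)** For all $a,b$ of norm at most $\bar B$, some learner with predictions in $A_{|a|\vee|b|}$ has regret at most $\beta(|a|)$ against the constant $a$ and at most $\beta(|b|)$ against the constant $b$.

The learner in (P) may depend on the pair. This condition involves neither the features nor the function class.

**Theorem 8 (Achievable Rates).**

*(a) Let $p=1$. Suppose some learner has regret at most $\beta(\|\theta\|)$ against all $\|\theta\|\le\bar B$ whenever the features have norm at most one. Then (V) and (P) hold.*

*(b) Let $p$ be arbitrary. If (V) and (P) hold and $\beta\ge D$, then there is a scale-free learner with $R_T(0)\le\beta(0)$ and*

$$R_T(\theta)\le C\,\beta(2B)\,\ln\ln\Big(e^e\cdot\frac{\beta(2B)}{\beta(0)}\cdot\frac{X_T}{X_{t^*}}\Big)$$

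*for all $\theta$ with $B=\|\theta\|X_T\le\bar B/2$. Here $C$ is a universal constant.*

For $p=1$ and rates above $D$, the function class therefore matters only through $V_T$, up to the doubly logarithmic factor. The hypothesis $\beta\ge D$ concerns a single round. For a $G$-Lipschitz loss, $\beta(B)\ge2GB$ suffices.

### 3.1 Aggregating over Radii

Assume (P) and $\beta\ge D$. For $\rho\ge\beta(B)$, Lemma 4 with $\alpha=\rho$, $g=0$, $\lambda=2$ and $n=T$ gives $T\kappa_B(\eta)\le20\rho\eta$ at $\eta=\ln2/(5\rho)$. Therefore

$$\Pi_T(B,f)\le20\rho+8\rho\ln(1+8\rho/f)\qquad\text{for all }f>0.\tag{3}$$

A chain with total budget $\beta(0)$ would thus lose a factor $\ln(\beta(B)/\beta(0))$. To do better, we admit a link only after side bets have earned a budget for it that is almost as large as $\beta(B)$. The bets are as follows.

**Lemma 9 (Side Bet).** *In the setting of Lemma 4, let $A$ be compact and convex, $\lambda\ge1$ and $\alpha\le2\rho\,2^{-\lambda}$. Then there is $c\in A$ with*

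$$\ell(c,y)\le\ell(a,y)-\rho\,8^{-\lambda}\Big(e^{\eta(d(y)-20\rho/T)}-1\Big)\qquad\text{for all }y.$$

A small stake may use a large learning rate, and so it grows quickly. This leads to the following guarantee.

**Lemma 10 (Multi-Scale Aggregation).** *Assume (P) and $\beta\ge D$. Let $\beta_k=2^k\beta(0)$, and let $0=r_0\le r_1\le\dots\le r_K$ satisfy $\beta(r_k)\le\beta_k$. Suppose expert $k$ predicts in $A_{r_k}$, for $k=1,\dots,K$. Then some procedure has regret at most $\beta(0)$ against $0$ and $O(\beta_k\ln(k+1))$ against each expert $k$.*

### 3.2 Lower Bound

**Theorem 11 (The Double Logarithm Is Necessary).** *For all large $k$ and all $T\ge T_0(k)$, there are a convex loss on $\mathbb R$ with finitely many labels and a rate $\beta$ on $[0,\bar B]$ with the following properties.*

1. *For the one-dimensional linear class, (V), (P) and $\beta\ge D$ hold.*
2. *$\beta(\bar B)/\beta(0)=8^k$ and $\beta(2r)\le8\beta(r)$.*
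3. *If a learner has regret at most $\Lambda\beta(|\theta|)$ against all $|\theta|\le\bar B/2$ when $x_t=1$, then $\Lambda\ge(\ln k)/5000$.*

## 4 Discussion, Conclusions and Future Work

Mayo et al. (2022) found that adaptation is cheap for mixable losses in each class they studied. Our results explain why the class played so small a role. Beyond the non-adaptive rate, the obstruction to adaptation is already visible between two constant predictions, up to a tight doubly logarithmic factor.

Several points remain open. We prove necessity of (V) and (P) only for real-valued predictions, because in higher dimensions a learner may gain by leaving the ball $A_B$. Theorem 8(b) does not cover rates below $D$, such as those of logistic regression at very large radii, although Theorem 3 does. Finally, we have not attempted to make the algorithms efficient or independent of the horizon.

## Appendix A Two Reductions

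The first reduction is a variant of the constraint reduction of Cutkosky and Orabona (2018).

**Lemma 12 (Clipping).** *Let $p=1$ and let $J$ be a compact interval. Any learner can be converted into one that predicts in $J$ and keeps its regret bounds against all comparators whose predictions lie in $J$.*

*Proof.* When the learner proposes $a$, play its projection $c$ onto $J$. If $\ell(c,y)\le\ell(a,y)$, report the round to the learner. Otherwise convexity shows that $c$ minimises $\ell(\cdot,y)$ on $J$, and we do not report the round. Unreported rounds contribute non-positive regret, and the learner's guarantee applies to the reported subsequence. ∎

**Passing to infinitely many experts.** Suppose learners indexed by $K=1,2,\dots$ all have regret at most $\varepsilon$ against $0$. On any fixed history, their predictions are bounded in $K$. This follows by induction on $t$, from the growth assumption on $\ell$ and the inequality

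$$\sup_y\big(\ell(a_t^K,y)-\ell(0,y)\big)\le\varepsilon-R^K_{t-1}(0).$$

Take the limit of the predictions along a fixed free ultrafilter. The limit preserves invariances. By continuity of $\ell$, it satisfies each regret inequality that holds, for given data and $\theta$, for all large $K$. The same applies to learners whose predictions are bounded for any other reason. All infinite chains below are understood as such limits of finite truncations.

## Appendix B Proofs from Section 2

### B.1 Proofs for the Aggregation

*Proof of Lemma 1.* By compactness of $A_B$, it suffices to treat finite $\mathcal Y$, with $\kappa_B(\eta)$ replaced by an arbitrary $\kappa>\kappa_B(\eta)$. Let $W$ be the set of $w\in[0,1]$ for which a suitable $c$ exists. It is closed and contains $0$. We show that it contains a right neighbourhood of each of its points $w<1$, which implies $W=[0,1]$.

Let $c$ be a witness for $w$, and put $z(y)=e^{\eta(\ell(c,y)-\ell(b,y))-\kappa}-1$. We claim that there are $H>0$ and $v\in A_B$ with

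$$H\big(\ell(v,y)-\ell(c,y)\big)+z(y)\le0\qquad\text{for all }y.$$

If not, the minimax theorem gives for each $H$ a distribution $P_H$ with

$$\mathbb E_{P_H}z>H\Big(\mathbb E_{P_H}\ell(c,y)-\min_{v\in A_B}\mathbb E_{P_H}\ell(v,y)\Big)\ge0.$$

Let $P$ be a limit point as $H\to\infty$. Since $z$ is bounded, $c$ minimises $\mathbb E_P\,\ell(\cdot,y)$ on $A_B$, and $\mathbb E_Pz\ge0$. This contradicts $\kappa>\kappa_B(\eta)$.

For $0\le h\le\min\{1,\eta/H\}$, set $c_h=c+(hH/\eta)(v-c)$. Convexity gives $\ell(c_h,y)\le\ell(c,y)-hz(y)/\eta$. Hence

$$e^{-\eta\ell(c_h,y)}\ge e^{-\eta\ell(c,y)}(1+hz(y))=(1-h)e^{-\eta\ell(c,y)}+he^{-\kappa}e^{-\eta\ell(b,y)},$$

so $w+h(1-w)\in W$. ∎

*Proof of Lemma 2.* Choose $\eta$ attaining (1) within $\varepsilon$. Put $\kappa=\kappa_B(\eta)$ and $w=\eta\varepsilon/(1+\eta\varepsilon)$. With $L_t^a,L_t^b$ the cumulative losses of the two inputs, let

$$\Phi_t=(1-w)e^{-\eta L_t^a}+we^{-\kappa t-\eta L_t^b}.$$

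Apply Lemma 1 with the weight equal to the second term's share of $\Phi_{t-1}$. It gives $c_t$ with $e^{-\eta\ell(c_t,y_t)}\ge\Phi_t/\Phi_{t-1}$. The cumulative loss is therefore at most $-\eta^{-1}\ln\Phi_t$.

Keeping only the first term of $\Phi_t$ gives regret at most $\eta^{-1}\ln(1+\eta\varepsilon)\le\varepsilon$. Keeping only the second gives regret at most $\eta^{-1}[\ln(1+1/(\eta\varepsilon))+T\kappa]$. ∎

### B.2 Proofs of the Regret Bounds

*Proof of Theorem 3.* Let $s_1=t^*$, and let $s_{n+1}$ be the first $t$ with $X_t>2X_{s_n}$. There are at most $N$ such times. For $n\ge1$ and integers $0\le i<k$, create a link with

$$\text{radius }2^kB_0,\qquad\text{feature bound }\hat X=2^{i+1}X_{s_n},\qquad\text{budget }\frac{\varepsilon}{n(n+1)k^2(k+1)}.$$

It is awake from round $s_n$ for as long as $X_t\le\hat X$. Its expert is the base learner for its radius, run on the features $x_t/\hat X$. The budgets sum to at most $\varepsilon$, and the construction is scale-free.

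If $B\le B_0$, predicting $0$ loses at most $TD(B_0)\le\varepsilon$ more than $\theta$, so $R_T(\theta)\le2\varepsilon$.

Otherwise let $n$ be the first index with $2\|\theta\|X_{s_n}>B_0$. It exists because $X_T$ is at most twice the last $X_{s_n}$. Before round $s_n$ we have $|\theta x_t|\le B_0$, so predicting $0$ there costs at most $\varepsilon$.

Take the least $i\ge0$ with $\hat X\ge X_T$. Then $\hat X\le2X_T$. Take the least $k$ with $2^kB_0\ge\|\theta\|\hat X$. Then $k>i$ and $2^kB_0<4B$. This link never falls asleep, its budget is at least $\varepsilon/M$, and its expert has regret at most $V_T(4B)$ against $\theta$. Inequality (2) completes the proof. ∎

*Proof of Theorem 7.* Set $\bar Y_1=0$. Call round $t$ *large* if $|y_t|>\bar Y_t$. Put $\bar Y_{t+1}=2|y_t|$ after a large round and $\bar Y_{t+1}=\bar Y_t$ otherwise. Then $\bar Y:=\bar Y_{T+1}\in[Y,2Y]$.

We project the output of a chain onto $[-\bar Y_t,\bar Y_t]$. Links and base learners are not updated in large rounds. Successive large labels more than double, and $\Delta$ is convex with $\Delta(0)=0$. So the large rounds cost at most $2\Delta(2Y)\le\Delta(4Y)$ in total. In the remaining rounds, projection does not increase the loss.

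For each $s\le T$ with $\bar Y_s,X_s>0$, and integers $j\ge0$ and $0\le i<k$, create a link with label bound $2^j\bar Y_s$, feature bound $2^iX_s$, radius $2^k\bar Y_s/T$, and budget

$$\frac{\Delta(\bar Y_s)}{T(j+1)(j+2)k^2(k+1)}.$$

It is awake from round $s$ for as long as $\bar Y_t$ and $X_t$ respect its bounds. The link and its base learner are tuned to these bounds. The budgets sum to at most $\Delta(\bar Y)$.

Let $s$ be the first round with both $\Delta(\bar Y_s)>\Delta(\bar Y)/T$ and $\|\theta\|X_s>\bar Y/T$. Consider an earlier round that is not large. There, either $\varphi(y_t)\le\Delta(\bar Y)/T$ or $|\theta x_t|\le\bar Y/T$. The slopes of $\varphi$ on $[-\bar Y,\bar Y]$ are at most $\Delta(2\bar Y)/\bar Y$ in absolute value. Predicting $0$ in all such rounds therefore costs at most $\Delta(2\bar Y)\le\Delta(4Y)$. If no such $s$ exists, we are done.

Otherwise $\bar Y_s>\bar Y/T$ by convexity. Choose in turn the least $j,i,k$ with

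$$2^j\bar Y_s\ge\bar Y,\qquad2^iX_s\ge X_T,\qquad2^k\bar Y_s/T\ge2^iX_s\|\theta\|.$$

Then $k>i$, the label bound is at most $4Y$, and the radius is at most $4B$. Also $2^j<2T$ and $2^k<4BT^2/Y$, so the budget is at least $\Delta(Y)/M$. Applying (2) to the rounds that are not large proves the bound.

For homogeneous $\varphi$, obtain each link and base learner by rescaling the one for label bound $1$. Every prediction then scales with the labels. ∎

### B.3 Proofs for the Lower Bound

*Proof of Lemma 4.* Draw labels independently from $P$, and let $S_t=\sum_{s\le t}d(y_s)$. Let $E$ be the event that $S_t\ge9\rho$ for some $t\le n$. Let $\tau$ be the first such time, with $\tau=n$ outside $E$.

At time $\tau$, the regret against $a$ is always at most $\alpha$. On $E$ it is at most $\rho-S_\tau\le-8\rho$. By optional stopping, its expectation is at least $-ng$. Hence

$$\Pr(E)\le\frac{\alpha+ng}{8\rho}\le2^{-\lambda-1}.$$

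Let $\mu=\mathbb E\exp(\eta\max_{0\le t\le n}S_t)$, which is finite. On $E$ we have $S_\tau\le10\rho$, and the walk restarts independently at $\tau$. Since $e^{10\rho\eta}=2^\lambda$,

$$\mu\le2^\lambda+\Pr(E)\,2^\lambda\mu\le2^\lambda+\mu/2.$$

Thus $(\mathbb E_Pe^{\eta d})^n\le\mu\le2^{\lambda+1}\le4^\lambda$. ∎

*Proof of Theorem 5.* Let $\bar\rho=\max\{\rho,\varepsilon,D^\circ(B)\}$ and $u=\bar\rho/\varepsilon\ge1$. Apply Lemma 4 with $\bar\rho$ in place of $\rho$, and with $A=\mathbb R^p$, $a=0$, $g=0$, $\alpha=\varepsilon$, $n=T$ and $\lambda=\log_2(4u)$. It gives $T\kappa_B^\circ(\eta)/\eta\le20\bar\rho$ for $\eta=\ln(4u)/(10\bar\rho)$.

Moreover, $1+1/(\eta\varepsilon)\le1+8u\le(4u)^2$. So the other term in (1) is also at most $20\bar\rho$. ∎

*Proof of Proposition 6.* We first show that for $p=1$ only global minimisers matter in $\kappa_B$. Take an admissible triple $(P,a,b)$ with $\mathbb E_Pe^{\eta d}>1$, and suppose $b>a$. The other case is symmetric.

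Let $\sigma(y)$ be the right derivative of $\ell(\cdot,y)$ at $a$. Then $\mathbb E_P\sigma\ge0$. Labels with $\sigma\ge0$ have $d\le0$, so some label in the support has $\sigma<0$. Reduce the masses of the labels with $\sigma>0$ until the mean of $\sigma$ is zero, and renormalise. This does not decrease $\mathbb Ee^{\eta d}$, and it makes $a$ a global minimiser.

For a regression loss, $a$ now lies between two labels, so $|a|\le Y$. Subtracting $a$ from the labels and predictions gives $\kappa_{4B}^Y\le\kappa_{8B}^{\circ,2Y}$. By convexity,

$$\ell(0,y)-\ell(b,y)\le8\big(\ell(0,y)-\ell(b/8,y)\big),$$

so $\kappa^\circ_{8B}(\eta)\le\kappa^\circ_B(8\eta)$. Substituting $\eta'=8\eta$ in (1) proves the first claim.

For the second claim, fix $\eta$. Let $r\varepsilon$ be the value at $\eta$ of the expression minimised in $\Pi^\circ_T(B,\varepsilon)$, and let $u=1/(\eta\varepsilon)$. Then $u\ln(1+u)\le r$. Distinguishing $u\le\sqrt r$ from $u>\sqrt r$ gives $u\le2r/\ln(1+r)$. Replacing $\varepsilon$ by $\varepsilon/M$ adds at most $u\varepsilon\ln M$ to the expression. Now let $r\varepsilon$ decrease to $\Pi^\circ$. ∎

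### B.4 The Entries of Table 1

Suppose the loss is $\eta$-mixable with substitutions in the set on which $a$ is a minimiser. Mixing $a$ with weight $h$ on $b$, optimality of $a$ gives $\mathbb E_P\ln(1+h(e^{\eta d}-1))\le0$. Differentiating at $h=0$ gives $\mathbb E_Pe^{\eta d}\le1$. This proves the third row. It also proves the first two, by the reduction to global minimisers above and the mixability constants $1$ for the logistic loss and $Y^{-2}$ for $\frac12(y-a)^2$ (Vovk, 2001).

For a Lipschitz loss, $\mathbb E_Pd\le0$ and $|d|\le2GB$. Use Hoeffding's lemma and $\eta=\sqrt{L/T}/(GB)$, where $L=\ln(e+GB\sqrt T/\varepsilon)$.

For $-ya+|a|^q$ and a global minimiser $a$, uniform convexity gives $d\le(y-\mathbb Ey)(b-a)-c_q|b-a|^q$. Hence

$$\kappa_B(\eta)\le\sup_{u\ge0}\big(\eta^2u^2/2-c_q\eta u^q\big)=O(\eta^{1/\gamma}).$$

Uniform labels give $\kappa_B^\circ(\eta)\ge\sup_{0\le u\le B}(\ln\cosh(\eta u)-\eta u^q)$, which is $\Omega(\eta^{1/\gamma})$ for small $\eta$. Since $\kappa_B^\circ(\eta)/\eta$ is non-decreasing, values of $\eta$ bounded away from zero cost $\Omega(T)$. Balancing at $\eta\asymp(\ln T/T)^\gamma$ gives the stated order for both $\Pi_T$ and $\Pi_T^\circ$.

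## Appendix C Proofs from Section 3

### C.1 Proofs for the Aggregation

*Proof of Lemma 9.* Let $z=e^{\eta(d-20\rho/T)}-1$. By compactness and the minimax theorem, it suffices to prove $\rho8^{-\lambda}\,\mathbb E_Pz\le g$ for each finitely supported $P$.

Put $\xi=2\rho2^{-\lambda}$, so that $\rho8^{-\lambda}=\xi/(2\cdot4^\lambda)$. Let $n=\min\{T,\lfloor\xi/g\rfloor\}$, with $n=T$ if $g=0$. Then $\alpha+ng\le2\xi$, so Lemma 4 applies when $n\ge1$.

* If $n=T$, it gives $\mathbb E_Pz\le0$.
* If $1\le n<T$, then $n\ge\xi/(2g)$, and $\mathbb E_Pz\le4^{\lambda/n}-1\le4^\lambda/n\le2\cdot4^\lambda g/\xi$.
* If $n=0$, then $g>\xi$, and $z\le e^{\eta\rho}\le4^\lambda$ suffices. ∎

*Proof of Lemma 10.* Put $\pi_k=(k+3)^{-2}$, $u_k=\pi_k\beta_k$ and $f_k=u_k/60$. Then $\sum_{k\ge1}\pi_k\le1$. For $k\ge2$ we have $u_{k-1}/u_k\le25/32$, and therefore

$$\sum_{k=1}^jf_k\le u_j/12.\tag{4}$$

*The procedure.* We keep an index $j$, initially $0$. Levels $1,\dots,j$ are *admitted*. They form a chain with radii $r_k$ and budgets $f_k$, in which each link wakes in the round after its admission. Call the output of this chain $a_t\in A_{r_j}$.

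Each level $k>j$ has an exponent $\lambda_k\ge1$, initially $k+1$, and an account $W_k=u_k8^{-\lambda_k}$. Let $\tilde\lambda_k=\min\{\lambda_k,\ k-j+1\}$.

In round $t$, let $b_t^k$ be the prediction of expert $k$. By (P) and $\beta\ge D$, Lemma 9 applies to the pair $(a_t,b_t^k)$ with

$$A=A_{r_k},\qquad\alpha=\beta_j,\qquad\rho=\beta_k,\qquad\lambda=\tilde\lambda_k.$$

Let $c_t^k$ be the resulting prediction, and put $w_k=\pi_k8^{\tilde\lambda_k-\lambda_k}\le\pi_k$. We play

$$\Big(1-\sum_{k>j}w_k\Big)a_t+\sum_{k>j}w_kc_t^k.$$

After seeing $y_t$, we update for each $k>j$

$$\lambda_k\leftarrow\lambda_k-\frac{\tilde\lambda_k\delta_k}{30\beta_k},\qquad\delta_k=\ell(a_t,y_t)-\ell(b_t^k,y_t)-\frac{20\beta_k}T.\tag{5}$$

If some exponent is now below $1$, let $j'$ be the largest such level. We admit all levels up to $j'$ and close their accounts. We then set $\lambda_k\leftarrow\min\{\lambda_k,\ k-j'+1\}$ for $k>j'$, and $j\leftarrow j'$.

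*The bets pay for the links.* Update (5) multiplies $W_k$ by $e^{\eta\delta_k}$, where $\eta=\tilde\lambda_k\ln2/(10\beta_k)$. By convexity and Lemma 9, our loss in round $t$ is at most $\ell(a_t,y_t)$ minus the total increase of the accounts in (5).

Let $\Omega=\sum_{k>j}W_k+\sum_{k=1}^jf_k$. Initially $\Omega\le\beta(0)$. An admission removes the account $W_{j'}>u_{j'}/8$. By (4), it adds at most $u_{j'}/12$ in budgets. Lowering the remaining exponents adds at most

$$\sum_{k>j'}u_k8^{-(k-j'+1)}\le\frac{u_{j'}}8\sum_{i\ge1}4^{-i}=\frac{u_{j'}}{24}.$$

So admissions do not increase $\Omega$. At every time, our cumulative loss is therefore at most

$$\sum_t\ell(a_t,y_t)+\beta(0)-\sum_{k=1}^jf_k.\tag{6}$$

The chain has regret at most $\sum_{k=1}^jf_k$ against $0$. This proves the first claim.

*Regret before admission.* For $k>j$, consider

$$\psi(\lambda)=\int_1^\lambda\frac{ds}{\min\{s,\ k-j+1\}}.$$

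This function is concave and satisfies $\psi(\lambda)\ge\ln\lambda$, with equality for $\lambda\le k-j+1$. By concavity, (5) changes $\psi(\lambda_k)$ by at most $-\delta_k/(30\beta_k)$. After an admission that leaves level $k$ outside, the new value of $\psi(\lambda_k)$ is the logarithm of the new exponent, so it has not increased.

Initially $\psi(\lambda_k)=\ln(k+1)$. Since $\delta_k\le\beta_k$, and $\lambda_k\ge1$ before each update, we always have $\lambda_k\ge29/30$. Summing over the rounds in which level $k$ has an account gives

$$\sum_t\big(\ell(a_t,y_t)-\ell(b_t^k,y_t)\big)\le\beta_k\big(22+30\ln(k+1)\big).\tag{7}$$

*Regret after admission.* Links above $k$ wake no earlier than link $k$. On the remaining rounds, the regret of $(a_t)$ against expert $k$ is thus at most $\Pi_T(r_k,f_k)+\sum_{i=k}^jf_i$. The sum is cancelled by the last term of (6). By (3),

$$\Pi_T(r_k,f_k)\le\beta_k\big(20+8\ln(1+480(k+3)^2)\big).$$

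Together with (6) and (7), this proves the second claim. ∎

### C.2 Proof of Theorem 8

(a) Lemma 12 with $J=[-r,r]$ gives (V). For (P), fix the feature $x_0$ and apply the same lemma with $J=A_{|a|\vee|b|}$.

(b) By Appendix A we may assume $\bar B<\infty$. Let $\beta_k=2^k\beta(0)$ and

$$r_k=\max\{r\le\bar B:\beta(r)\le\beta_k\}\qquad\text{for }k=1,\dots,K,$$

where $K$ is large enough that $r_K=\bar B$.

Expert $k$ is a chain with links $i=0,1,\dots$, all of radius $r_k$. Link $i$ has budget $\beta_k/((i+1)(i+2))$. It is awake from round $t^*$ for as long as $X_t\le2^iX_{t^*}$, and it runs the base learner for radius $r_k$ on the features $x_t/(2^iX_{t^*})$. We aggregate these experts by Lemma 10. The resulting learner is scale-free and has $R_T(0)\le\beta(0)$.

Given $\theta$, let $k\ge1$ be least with $\beta(2B)\le\beta_k$, and let $i=\lceil\log_2(X_T/X_{t^*})\rceil$. Then $\beta_k\le2\beta(2B)$ and $2^iX_{t^*}\|\theta\|\le2B\le r_k$. Before round $t^*$, every comparator predicts $0$. By (2), (3) and (V), expert $k$ has regret at most

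$$\beta_k\big(22+8\ln(1+8(i+1)(i+2))\big)$$

against $\theta$. Lemma 10 adds $O(\beta_k\ln(k+1))$. Since $k\le1+\log_2(\beta(2B)/\beta(0))$, the claim follows. ∎

### C.3 Proof of Theorem 11

Let $B=8^k$, $\bar B=2B$ and $c=T^{-1/2}$. For $0\le j\le k$, put $a_j=2^{j-k}c$ and $h_j=k+1-j$. The labels are the pairs $(j,\sigma)\in\{1,\dots,k\}\times\{\pm1\}$. Define

$$\ell(a,(j,\sigma))=(c-a)_+-\sigma(a-c)_++\frac{h_j(a-c)_+^2}{B\sqrt T}+\sqrt T\,(a_j-a)_+,$$

$$\beta(r)=12\sqrt T\,\min\big\{B,\ \max\{1,(r/a_0)^3\}\big\}.$$

The loss is convex, vanishes at $c$, and is non-negative to the left of $c$. Also $\beta(a_j)=12\cdot8^j\sqrt T$, and property 2 is immediate. Throughout, $T$ is sufficiently large in terms of $k$.

*Condition (V) and $\beta\ge D$.* The sum of the first three terms of $\ell$ is $2$-Lipschitz on $[-2B,2B]$, even with $h_j$ replaced by $k+1$. Run online gradient descent (Zinkevich, 2003) on this sum over $|\theta|\le r$, and raise any prediction below $c$ to $c$. The true loss of the raised prediction is at most the three-term loss of the original one. With Lemma 12, this gives $V_T(r)\le2r\sqrt T$. Moreover $D(r)\le6r\sqrt T\le\beta(r)$.

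*Condition (P).* Let $|a|\le|b|\le2B$. By Lemma 12 we may ignore the restriction on the predictions. If $|a|\ge c$, use the base learner for radius $2B$, whose regret is at most $4B\sqrt T$. If $|a|<c$ and $b\le c$, always predict $c$.

The remaining case is $|a|<c<b$. Let $i\ge0$ be least with $|a|\le a_i$, and put $\alpha=8^i\sqrt T\le\beta(|a|)$. Call a label $(j,\sigma)$ *late* if $j>i$. Each late label costs $a$ at least $2^{-k}$.

Define a surrogate loss by replacing $h_j$ with $\max\{h_j,h_i\}$. It dominates $\ell$, and on $[c,2B]$ it is exp-concave with parameter $\eta=h_i/(2B\sqrt T)$. Run exponential weights on the two experts $c$ and $b$, with prior weight $\eta\alpha/(1+\eta\alpha)$ on $b$. The surrogate regret is at most $\alpha$ against $c$. Against $b$ it is at most

$$\frac1\eta\ln\Big(1+\frac1{\eta\alpha}\Big)\le\frac{2B\sqrt T}{h_i}\ln\big(1+2\cdot8^{h_i-1}\big)\le5B\sqrt T.$$

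After $\lceil2^{k+2}B\sqrt T\rceil$ late labels, switch to a fresh base learner for radius $2B$. At that point $a$ has lost at least $4B\sqrt T$, which covers the base learner's regret. So the regret against $a$ never exceeds $\alpha$.

The surrogate overstates the loss of $b$ by at most $4kB/\sqrt T$ per late label, hence by at most $B\sqrt T$ in total. The regret against $b$ is therefore at most $10B\sqrt T\le\beta(b)$.

*The lower bound.* Assume first that $\Lambda\ge1$. The adversary plays stages $j=1,\dots,k$. Stage $j$ consists of $n_j=\lfloor T/(16h_j^2)\rfloor$ labels $(j,\sigma)$ with independent uniform signs, so the total length is at most $T$. A stage *succeeds* if its signs sum to at least $\sqrt{n_j}/2$, and the game stops at the first failure.

By the central limit theorem, each stage succeeds with probability at least $1/4$. Let $Q$ be the probability that all stages succeed. Then stage $j$ is reached with probability at most $4^{k+1-j}Q$.

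If the game stops by a failure in stage $j$, the comparator $a_j$ has lost at most $Tc=\sqrt T$. The learner has then lost at most $13\Lambda8^j\sqrt T$.

In a successful stage $j$, the comparator $B$ loses at most

$$-(B-c)\Big(\frac{\sqrt{n_j}}2-\frac{n_jh_j}{\sqrt T}\Big)\le-\frac{B\sqrt{n_j}}8\le-\frac{B\sqrt T}{40h_j}.$$

Since $\sum_j1/h_j\ge\ln k$, the learner loses at most $B\sqrt T\,(12\Lambda-(\ln k)/40)$ if all stages succeed.

Every prediction has non-negative conditional expected loss. Taking expectations and dividing by $Q\sqrt T$ gives

$$0\le13\Lambda\sum_{j=1}^k4^{k+1-j}8^j+B\Big(12\Lambda-\frac{\ln k}{40}\Big)\le B\Big(116\Lambda-\frac{\ln k}{40}\Big).$$

Hence $\Lambda\ge(\ln k)/5000$. For large $k$ this rules out $\Lambda=1$, and with it every $\Lambda<1$. ∎
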